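# Balancing Weights Form a Complete Class for Coherent Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial, one vector of balancing weights adjusts many estimands, keeps overall and subgroup summaries consistent, and loses no asymptotic precision. We determine the most that any method with these properties can achieve. Call an estimator *coherent* if all its answers come from one signed measure per arm. Call it *safe* if its bias and its excess mean squared error over the unadjusted estimator are asymptotically negligible, uniformly over laws and bounded estimands. At every law with a continuous covariate and nondegenerate outcomes, each safe coherent estimator is asymptotically matched or beaten, for all estimands at once, by weights that balance $o(n)$ functions of the covariates. Conversely, any $o(n)$ functions can be balanced safely. This yields the sharp trade-off between balance and weight variability, and exact formulas for the costs of coherence and of outcome blinding. In particular, coherence, safety and full efficiency are incompatible: some subgroup of prevalence $\gamma$ receives at most a fraction $\gamma$ of its available precision gain.

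## 1 Introduction

We establish an efficiency bound for covariate adjustment when one fitted distribution per arm must serve every estimand, and we show that balancing weights attain it.

Irish, Zubizarreta and Luedtke (2026) propose computing one vector of stable balancing weights (SBWs; Zubizarreta, 2015) before unblinding and using it in all analyses of a trial. For a fixed set of covariates, they prove that no smooth estimand loses asymptotic precision. They also observe that overall and subgroup summaries reconcile, which can fail for separately fitted augmented inverse probability weighted (AIPW) estimators. They leave open what should be balanced and how balance trades against weight variability. Behind both questions lies a third: could some other method, perhaps one using machine learning on the outcomes, keep these guarantees and gain more?

Classical efficiency theory does not answer this, because it treats one estimand at a time (Zhang, Tsiatis and Davidian, 2008). Weights that balance a growing basis are efficient for a fixed estimand (Chan, Yam and Zhang, 2016; Wang and Zubizarreta, 2020). Targeted plug-in estimators are efficient over suitably restricted families (Wei et al., 2023; van der Laan, Carone and Luedtke, 2024). These results give sufficient conditions for particular constructions. Bickel and Ritov (2003) obtain an impossibility result for plug-in estimation, but theirs concerns estimators that must also estimate a density at the optimal rate.

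Related limits are known in other settings. Kish (1965) expresses the cost of unequal weights through their variance. Estevao and Särndal (2004) compare ways of calibrating survey weights for subpopulations. Harshaw et al. (2024) and Cytrynbaum (2026) study the limits of balancing covariates by design. Our bound concerns the analysis of a completed trial, and it covers estimators that use the outcomes in any way.

The contributions are the following.

1. We prove a finite-sample lower bound on the entire risk function of a coherent estimator. It shows that balancing weights form an asymptotically complete class among safe coherent estimators.
2. We attain the bound with positive, outcome-blind weights, without moment or leverage conditions on the covariates.
3. We determine the trade-off between precision and weight variance, including its constant, whenever that variance tends to zero.
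4. We compute the minimax costs of coherence and of blinding in terms of Kolmogorov widths.

## 2 Setup

### 2.1 Sample and estimands

A trial enrolls $n$ independent, identically distributed participants. A uniformly chosen set of $N_1$ receives treatment ($A_i=1$), and the other $N_0$ receive control. Simple randomization reduces to this design on conditioning on the arm sizes. Write $\pi_a=N_a/n$.

Let $P_a$ be the law of the covariates and outcome $(X,Y)$ in arm $a$. The model contains all pairs $P=(P_0,P_1)$ with a common covariate marginal $Q$. Sample spaces are Borel subsets of Euclidean spaces and may vary with $n$. We write $L^2_0(Q)$ for the mean-zero square-integrable functions of $X$, with norm $\|\cdot\|$.

An *estimand* is a pair $f=(f_0,f_1)$ of functions of $(x,y)$ with $|f_a|\le1$. Its value is
$$\psi(f)=P_0f_0+P_1f_1.$$
Risk differences have this form. Relative risks, Mann–Whitney effects and survival ratios have it to first order, up to scale, with $f_a$ the influence function in arm $a$. The same is true within subgroups.

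Put
$$m_a=\mathbb E_{P_a}[f_a\mid X]-P_af_a,\qquad m_f=\frac{m_1}{\pi_1}-\frac{m_0}{\pi_0}.$$
The variance of the unadjusted estimator and the classical efficiency bound, both multiplied by $n$, are
$$\sigma^2_{\rm unadj}(f)=\sum_a\frac{\operatorname{Var}_{P_a}f_a}{\pi_a},\qquad \sigma^2_{\rm eff}(f)=\sigma^2_{\rm unadj}(f)-\pi_0\pi_1\|m_f\|^2 .$$
We call $\pi_0\pi_1\|m_f\|^2$ the *available gain*.

### 2.2 Coherent and safe estimators

An estimator is **coherent** if $\widehat\psi(f)=\widehat P_0f_0+\widehat P_1f_1$ for finite signed measures $\widehat P_0,\widehat P_1$ that do not depend on $f$. This is the source of the subgroup identity in Proposition 1 of Irish et al. (2026). The class includes weighting, imputation, standardization from one fitted model, posterior means, and AIPW from one fitted conditional distribution.

Define the risk $R_P(f)=n\mathbb E_P\{\widehat\psi(f)-\psi(f)\}^2$, and the *harm* and *bias*
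$$h=\sup_{P,f}\{R_P(f)-\sigma^2_{\rm unadj}(f)\},\qquad b=\sup_{P,f}\sqrt n\,\big|\mathbb E_P\widehat\psi(f)-\psi(f)\big|.$$
Both are nonnegative, and both are zero for the unadjusted estimator. A sequence of estimators is **safe** if $h\to0$ and $b\to0$.

A *weighting estimator* has $\widehat P_a=N_a^{-1}\sum_{i:A_i=a}W_i\delta_{(X_i,Y_i)}$, with weights averaging one in each arm. Its weight variance at $P$ is
$$v_a=\mathbb E_P\Big[N_a^{-1}\sum_{i:A_i=a}(W_i-1)^2\Big].$$
It is *outcome-blind* if the weights depend only on covariates and assignments.

Finally, a *balancing operator* $S$ on $L^2_0(Q)$ has an orthonormal basis of eigenfunctions $u_k$, eigenvalues $s_k\in[0,1]$, and $\|S\|_{\rm HS}^2=\sum_ks_k^2<\infty$. It represents removing a fraction $s_k$ of the chance imbalance in $u_k$. Set
$$\sigma_S^2(f)=\sigma^2_{\rm eff}(f)+\pi_0\pi_1\|(I-S)m_f\|^2 .$$
When $S$ is the projection $\Pi_L$ onto a subspace $L$, we write $\sigma_L^2(f)$. For a fixed space $L$ of bounded functions, this is the asymptotic variance of the SBW estimator that balances $L$.

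### 2.3 Illustration of the results

Consider a 1:1 trial with a binary outcome whose risks are bounded away from 0 and 1. One continuous covariate $X_0$ is prognostic, with a positive available gain for the risk difference. There are also $p$ baseline factors $B_1,\dots,B_p$, which are fair signs independent of each other and of $(X_0,Y)$.

The analysis must be able to report the risk difference in any subgroup defined by three factors. Table 1 gives the largest share of the available gain that can be guaranteed in all these subgroups.

| Number of factors | Best safe coherent estimator | Separate fit for each subgroup |
|---|---|---|
| $p^3=o(n)$ | $1$ | $1$ |
| $p^2=o(n)$ and $n=O(p^3)$ | $7/8$ | $1$ |
| $p=o(n)$ and $n=O(p^2)$ | $1/2$ | $1$ |
| $n=O(p)$ | $1/8$ | $1$ |

**Table 1.** Limiting guaranteed share of the available gain, derived in Appendix C.

The outcome regression here is one-dimensional and easy to learn. The middle column would be the same for an analyst who guessed it exactly.

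## 3 Algorithm

The weights that attain our bound are built from a symmetric $n\times n$ matrix $H$. It is computed from the covariates and satisfies $0\preceq H\preceq I$ and $H\mathbf 1=0$. Let $A^a$ be the indicator vector of arm $a$, and let $\tau(x)=\tanh(4x)/4$.

**Algorithm 1 (bounded balancing weights).** For each arm $a$:

1. **Imbalance.** Compute $g=HA^a/\pi_a$.
2. **Centering.** Compute $c_i=\mathbb E[\tau(g_i)\mid A_i=a,X_1,\dots,X_n]$ under the known randomization distribution.
3. **Weights.** For $A_i=a$, set $\widetilde W_i=1-\tau(g_i)+c_i$. Divide by the arm average to obtain $W_i$.

All weights lie in $[1/3,3]$. We use two choices of $H$, writing $J=I-\mathbf 1\mathbf 1^\top/n$.

*Feature version.* Given $r$ functions of $X$, let $H$ project onto the span of their centered sample vectors.

*Operator version.* Given a reference law $Q$ and a balancing operator $S$, let $s(x,x')$ be its symmetric kernel and put $t=\|S\|_{\rm HS}^2$. Set $K_{ij}=s(X_i,X_j)/n$ for $i\ne j$, and $K_{ii}=0$. Obtain $H$ by clipping the eigenvalues of $JKJ$ to $[0,1]$. If the Frobenius norm satisfies $\|K\|_F^2>\sqrt{nt}$, set $H=0$ instead.

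With $\tau(x)=x$ and $c_i=0$, the feature version is the closed-form SBW with the pooled Gram matrix in place of the arm-specific one. Lu, Yang and Wang (2025) use the pooled matrix and a bias correction to adjust the average treatment effect for $o(n)$ covariates. Steps 2 and 3 adapt that idea so that the result is a probability distribution.

## 4 Theoretical properties of coherent estimators

### 4.1 The efficiency bound and its attainment

Fix $\kappa>0$. Throughout, we assume (i) $\pi_0,\pi_1\ge\kappa$ and $n\ge3$. The lower bounds apply at laws $P$ for which:

- (ii) $Q$ has no atoms;
- (iii) for each $a$, some event $E_a$ satisfies $\kappa\le P_a(E_a\mid X)\le1-\kappa$ almost surely.

One continuous covariate gives (ii). Condition (iii) holds for conditionally continuous outcomes, and for binary outcomes with risks in $[\kappa,1-\kappa]$. Constants $C$ depend only on $\kappa$.

**Theorem 1 (Efficiency bound for coherent estimators).** *Let a coherent estimator have $h\le1$ and $b\le1$, and let $P$ satisfy (ii) and (iii). There is a balancing operator $S$ with $\|S\|^2_{\rm HS}\le Cnh^{1/2}$ such that*
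$$R_P(f)\ge\sigma_S^2(f)-C(h^{1/8}+b^{1/4})\qquad\text{for every estimand }f .$$
*For a weighting estimator, $v_a\le h$ and $S$ can be chosen with*
$$\|S\|_{\rm HS}^2\le\min_a\frac{N_av_a}{1-\pi_a}. \tag{1}$$
*If the weights are outcome-blind, $S$ depends on $P$ only through $Q$.*

The proof, in Appendix A, first shows that a coherent estimator with small harm is close to a weighting estimator with nearly equal weights. Bessel's inequality then limits the number of directions of imbalance to which those weights can respond.

**Theorem 2 (Attainment).**

*(a) For any $r$ features, the feature version of Algorithm 1 has $h,b\le C\sqrt{r/n}$. For every $P$ and $f$,*
$$R_P(f)\le\sigma_L^2(f)+C\sqrt{r/n},$$
*where $L$ consists of the centered square-integrable linear combinations of the features.*

*(b) For any balancing operator with $t=\|S\|_{\rm HS}^2\le n$, the operator version has $h,b\le C(t/n)^{1/4}$. For every $f$ and every $P$ with covariate law $Q$,*
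$$R_P(f)\le\sigma_S^2(f)+C\sqrt{t/n},\qquad v_a\le(1+Cn^{-1/2})\frac{(1-\pi_a)t}{N_a}.$$

The proof is in Appendix B. Combining the two theorems gives the main conclusion. It and the later corollaries are proved in Appendix C.

**Corollary 3 (Complete class).** *In the setting of Theorem 1, there is a subspace $L\subset L^2_0(Q)$ of dimension at most $Cnh^{1/4}$ such that, for every $f$,*
$$R_P(f)\ge\max\{\sigma_L^2(f),\,R^L_P(f)\}-C(h^{1/8}+b^{1/4}).$$
*Here $R_P^L$ is the risk of Algorithm 1 with a basis of $L$ as features.*

For a safe sequence, the dimension is $o(n)$ and the remainder vanishes. The space $L$ may depend on $P$. To first order, therefore, the outcomes can help a safe coherent method only by telling it which functions to balance.

### 4.2 Balance and weight variability

The constants in (1) and Theorem 2(b) agree, which determines the trade-off.

**Corollary 4 (Sharp trade-off).** *For each $n$, take a law satisfying (ii) and (iii) and a family $\mathcal F_n$ of estimands. Let $t_n=o(n)$, and put*
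$$\mathcal E_n=\pi_0\pi_1\inf_{\|S\|_{\rm HS}^2\le t_n}\ \sup_{f\in\mathcal F_n}\|(I-S)m_f\|^2 .$$
*Every safe sequence of weighting estimators with $v_a\le(1-\pi_a)t_n/N_a$ satisfies*
$$\sup_{f\in\mathcal F_n}\{R_P(f)-\sigma^2_{\rm eff}(f)\}\ge\mathcal E_n-o(1).$$
*Safe, positive, outcome-blind weights attain $\mathcal E_n+o(1)$ under the same variance constraint.*

For average risk, the best operator is explicit. Suppose $m_f$ is drawn from a prior with second-moment operator $\Sigma$. Minimizing $\operatorname{tr}\{(I-S)\Sigma(I-S)\}+\lambda\|S\|^2_{\rm HS}$ gives $S=\Sigma(\Sigma+\lambda I)^{-1}$, which is approximate balance with a quadratic penalty.

For unbiased weights, a version of the bound holds with no remainder and no restriction on harm.

**Proposition 5 (Exact finite-sample budget).** *Let $\widehat P_1$ be a weighting estimator that is unbiased for every bounded function under every law. Fix any $P$, and let $\phi_1,\dots,\phi_d$ be bounded and uncorrelated with unit variance under $P_1$. Put*
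$$\rho_k=\pi_0\operatorname{Var}\mathbb E_{P_1}[\phi_k\mid X],\qquad x_k=N_1\operatorname{Var}(\widehat P_1\phi_k)-(1-\rho_k).$$
*Then $x_k\ge0$ and*
$$\sum_{k=1}^d\big(\sqrt{\rho_k}-\sqrt{x_k}\big)_+^2\le N_1v_1 .$$

Here $\rho_k$ is the available proportional variance reduction, and $x_k$ is the part not achieved. Suppose $N_1=200$, $v_1=0.05$ and $\rho_k=0.3$. Then at most 71 uncorrelated estimands can receive 90% of their available gain. With twelve factors as in Section 2.3, the overall mean, main effects and two-way interactions already number 79.

### 4.3 Subgroup analyses and outcome blinding

Suppose $P_af_a=0$ in both arms, and let $V$ be a set of covariate values. If also $P_a(\mathbb 1_Vf_a)=0$, then $\mathbb 1_Vf$ is, up to scale, the influence function of the same effect within $V$.

**Corollary 6 (Subgroups).** *In the setting of Theorem 1, let $P_af_a=0$ and $\gamma\in(0,1)$. There is a subgroup $V$ with $Q(V)=\gamma$ and $P_a(\mathbb 1_Vf_a)=0$ for which $\mathbb 1_Vf$ has available gain $G_V=\gamma\pi_0\pi_1\|m_f\|^2$, and*
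$$\sigma^2_{\rm unadj}(\mathbb 1_Vf)-R_P(\mathbb 1_Vf)\le\gamma\,G_V+C(h^{1/8}+b^{1/4}).$$

So no sequence is coherent, safe, and efficient uniformly over estimands, even at one fixed law satisfying (ii) and (iii).

For binary outcomes at a fixed law, any two of these properties are attainable. Algorithm 1 is coherent and safe. Cross-fitted AIPW from one consistent regression is coherent and efficient. Balancing a pilot estimate of the single function $m_f$, separately for each $f$, is safe and efficient by Theorem 2(a).

For a prespecified family of estimands, the loss can be computed exactly. The Kolmogorov width of $\mathcal M\subset L^2_0(Q)$ is
$$d_r(\mathcal M)=\inf_{\dim L\le r}\ \sup_{m\in\mathcal M}\|m-\Pi_Lm\|.$$
Let $\mathcal P_n$ be a class of laws that satisfy (ii) and (iii) and share a covariate law $Q_n$. For $P\in\mathcal P_n$, put $\mathcal M_P=\{m_f:f\in\mathcal F_n\}$. Define the loss of a sequence of estimators as
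$$\mathcal L=\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n,\ f\in\mathcal F_n}\frac{R_P(f)-\sigma^2_{\rm eff}(f)}{\pi_0\pi_1}.$$

**Corollary 7 (Minimax costs).**

*(a) Among safe sequences of outcome-blind weighting estimators, the smallest loss is*
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ d_{\epsilon n}\Big(\bigcup_{P\in\mathcal P_n}\mathcal M_P\Big)^2 .$$

*(b) Every safe coherent sequence has loss at least*
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}d_{\epsilon n}(\mathcal M_P)^2 .$$
*This value is attained if some estimates $\widehat m_f$, computed from $o(n)$ participants, satisfy*
$$\sup_{P\in\mathcal P_n}\mathbb E_P\sup_{f\in\mathcal F_n}\|\widehat m_f-m_f\|\to0.$$

Coherence requires one small space for each plausible outcome law. Blinding requires one small space for all of them together.

The difference can be the entire gain. In the trial of Section 2.3, suppose instead that the risk in both arms is $1/2+B_j/4$ for an unknown $j$, and that only the overall risk difference is wanted. If $n=O(p)$ and $\log p=o(n)$, safe blind weights can guarantee none of the available gain. Safe weights that use the outcomes attain all of it.

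## 5 Discussion

Within the class of safe coherent estimators, nothing is lost to first order by restricting attention to balancing weights. The remaining choice is which functions to balance, and how fully, subject to the budget (1).

Uniformity in the definition of safety is essential. A growing basis eventually serves any one fixed estimand. Our results describe what can be guaranteed for all estimands at the same sample size.

The results concern mean squared error for bounded linear estimands, and we have not optimized the exponents in the remainders. The constant in (1) is sharp for weight variance; we do not claim a sharp constant in terms of harm. We also have not determined the frontier when a fixed positive harm is allowed, or under covariate-adaptive randomization.

# Appendices

## A Proof of the efficiency bound

### A.1 Notation

Give each participant potential outcomes $Y_i(0),Y_i(1)$ that are independent given $X_i$. This does not change the law of the observed data. Write $Z_{ai}=(X_i,Y_i(a))$ and $e_a=f_a-\mathbb E_{P_a}[f_a\mid X]$.

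Let $T=\sqrt n\{\widehat\psi(f)-\psi(f)\}$, and let $U$ be the same quantity for the unadjusted estimator. Define
$$T^*=\frac1{\sqrt n}\sum_i\Big\{(m_0+m_1)(X_i)+\frac{e_{A_i}(X_i,Y_i)}{\pi_{A_i}}\Big\},\qquad D(g)=\frac1{\sqrt n}\sum_i(A_i-\pi_1)g(X_i).$$
Then $U=T^*+D(m_f)$. Conditioning on $A$ gives, for $g,g'\in L^2_0(Q)$,
$$\mathbb E\,T^{*2}=\sigma^2_{\rm eff}(f),\qquad \mathbb E\,T^*D(g)=0,\qquad \mathbb E\,D(g)D(g')=\pi_0\pi_1\langle g,g'\rangle. \tag{2}$$

### A.2 Small harm forces weighting

Put
$$\omega_{ai}=N_a\widehat P_a(\{Z_{ai}\}),\qquad \Delta_{ai}=\omega_{ai}-A_i^a,\qquad v_a=N_a^{-1}\sum_{i=1}^n\mathbb E\Delta_{ai}^2 .$$
Under (ii), the covariates are almost surely distinct. For weighting estimators this definition of $v_a$ therefore agrees with Section 2.2.

**Lemma S1.** *Under the conditions of Theorem 1, for every $|\phi|\le1$,*
$$N_a\,\mathbb E\Big\{\widehat P_a\phi-N_a^{-1}\sum_{i=1}^n\omega_{ai}\phi(Z_{ai})\Big\}^2\le h. \tag{3}$$
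*Moreover $v_a\le Ch^{1/2}$, and $v_a\le h$ for weighting estimators.*

*Proof.* We compare $P$ with a mixture of rough laws, in the spirit of Robins and Ritov (1997). Draw a population of $M$ independent copies of $(X,Y(0),Y(1))$. Its empirical laws form a pair $P'$ in the model. Let $\mathcal Z$ be the support of $P'_a$, which has $M$ points almost surely.

For any $|\phi'|\le1$, possibly depending on the population, the definition of $h$ gives
$$N_a\mathbb E_{P'}(\widehat P_a\phi'-P'_a\phi')^2\le\operatorname{Var}_{P_a'}\phi'+h. \tag{4}$$

A trial from $P'$ samples $n$ population indices with replacement. Average (4) over the population, and restrict the expectation to the event that the indices are distinct. The probability of this event tends to one as $M\to\infty$.

Given that event, the sampled participants form a trial from $P$, and the unsampled members are independent of them. Since $\widehat P_a$ has countably many atoms, (ii) implies that it gives each unsampled member mass zero almost surely.

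We make three choices of $\phi'$ and let $M\to\infty$.

First, $\phi'=\phi\mathbb 1_{\mathcal Z^c}$ has mean and variance zero under $P'_a$. This gives (3).

Second, $\phi'=\mathbb 1_{\mathcal Z}$ gives
$$N_a\,\mathbb E\Big(N_a^{-1}\sum_i\omega_{ai}-1\Big)^2\le h. \tag{5}$$

Third, let $\phi'$ assign independent fair signs to the points of $\mathcal Z$ and vanish elsewhere. Averaged over the signs, the squared error is at least $\sum_{i\le n}(\omega_{ai}/N_a-1/M)^2$. By Fatou's lemma,
$$N_a^{-1}\sum_i\mathbb E\omega_{ai}^2\le1+h. \tag{6}$$
For a weighting estimator, (6) says $v_a\le h$.

For a general estimator, condition on the observed data. The points $Z_{aj}$ with $A_j\ne a$ are then independent, with outcome laws $P_a(\cdot\mid X_j)$. All other terms in (3) are fixed. Hence
$$\mathbb E\sum_{j:A_j\ne a}\operatorname{Var}\{\omega_{aj}\phi(Z_{aj})\mid\text{data}\}\le N_ah .$$
Take $\phi$ to be the indicator of $E_a$ or of its complement. By Cauchy–Schwarz and (iii), each conditional variance is at least $\kappa\,\mathbb E[\omega_{aj}^2\phi(Z_{aj})\mid\text{data}]$. Adding the two cases gives
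$$\mathbb E\sum_{j:A_j\ne a}\omega_{aj}^2\le2N_ah/\kappa .$$
With (5) and Cauchy–Schwarz, this yields $N_a^{-1}\mathbb E\sum_{i:A_i=a}\omega_{ai}\ge1-Ch^{1/2}$. Expanding $v_a$ and using (6),
$$v_a\le(1+h)-2(1-Ch^{1/2})+1\le Ch^{1/2}.\qquad\square$$

### A.3 Covariance with the efficient estimator

**Lemma S2.** *If $h,b\le1$, then $|\mathbb E\,TT^*-\sigma^2_{\rm eff}(f)|\le Cb^{1/2}$.*

*Proof.* Let $0<\lambda\le\lambda_0$, where $\lambda_0$ is a small constant depending on $\kappa$. Tilt $Q$ by the density $1+\lambda(m_0+m_1)/\sqrt n$. Tilt $P_a(\cdot\mid x)$ by $1+\lambda e_a/(\pi_a\sqrt n)$. The tilted pair is in the model, and $\sqrt n\,\psi(f)$ changes by $\lambda\sigma^2_{\rm eff}(f)+O(\lambda^2)$.

Given $A$, the likelihood ratio is $\Lambda=\prod_i(1+\xi_i)$. The $\xi_i$ are independent and centered, with $|\xi_i|\le C\lambda/\sqrt n$. Thus
$$\mathbb E\Big[\Big(\Lambda-1-\sum_i\xi_i\Big)^2\,\Big|\,A\Big]=\prod_i(1+\mathbb E[\xi_i^2\mid A])-1-\sum_i\mathbb E[\xi_i^2\mid A]\le C\lambda^4 .$$
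Also, $\sum_i\xi_i-\lambda T^*$ is a sum of conditionally independent centered terms of size $O(\lambda^2/n)$. Hence $\|\Lambda-1-\lambda T^*\|_2\le C\lambda^2$.

The bias bound at the two laws gives $|\mathbb E\,T(\Lambda-1)-\lambda\sigma^2_{\rm eff}(f)|\le2b+C\lambda^2$. Therefore
$$|\mathbb E\,TT^*-\sigma^2_{\rm eff}(f)|\le2b/\lambda+C\lambda(1+\|T\|_2). \tag{7}$$
Since $\|T\|_2\le C$, take $\lambda=\lambda_0\sqrt b$, or let $\lambda\downarrow0$ if $b=0$. $\square$

### A.4 Covariance with the imbalances

**Lemma S3.** *Under the conditions of Theorem 1, there are operators $S_a:L^2(P_a)\to L^2_0(Q)$ with $\|S_a\|_{\rm HS}^2\le N_av_a/(\pi_0\pi_1)$ such that $Gf=S_1f_1/\pi_1-S_0f_0/\pi_0$ satisfies*
$$\big|\mathbb E\,TD(g)-\pi_0\pi_1\langle m_f-Gf,g\rangle\big|\le Ch^{1/4}\|g\|,\qquad g\in L^2_0(Q). \tag{8}$$
*For weighting estimators, $\|S_a\|_{\rm HS}^2\le N_av_a/(1-\pi_a)$.*

*Proof.* Let $D_{-i}(g)$ be $D(g)$ without its $i$th summand. Define the bilinear forms
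$$\beta_{ai}(\phi,g)=\mathbb E[\Delta_{ai}\phi(Z_{ai})D_{-i}(g)].$$
Take orthonormal bases $(\phi_k)$ of $L^2(P_a)$ and $(g_l)$ of $L^2_0(Q)$. Fix $i$ and condition on $A$. The variables $\phi_k(Z_{ai})D_{-i}(g_l)$ are orthogonal, with second moments at most $\pi_0\pi_1$. The same then holds unconditionally, and Bessel's inequality gives
$$\|\beta_{ai}\|_{\rm HS}^2=\sum_{k,l}\beta_{ai}(\phi_k,g_l)^2\le\pi_0\pi_1\mathbb E\Delta_{ai}^2. \tag{9}$$
For a weighting estimator, $\Delta_{ai}=A^a_i\Delta_{ai}$. We may then multiply the orthogonal variables by $A_i^a$, which improves (9) by a factor $\pi_a$.

Define $S_a$ by
$$(-1)^a\pi_0\pi_1\langle S_a\phi,g\rangle=n^{-1/2}\sum_i\beta_{ai}(\phi,g).$$
Both norm bounds follow from $\|n^{-1/2}\sum_i\beta_{ai}\|^2_{\rm HS}\le\sum_i\|\beta_{ai}\|_{\rm HS}^2$.

By (3), up to an error of $L^2$ norm at most $Ch^{1/2}$,
$$T=U+\sum_a\frac1{\pi_a\sqrt n}\sum_i\Delta_{ai}f_a(Z_{ai}). \tag{10}$$
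Multiply by $D(g)$ and take expectations. By (2), $U$ contributes $\pi_0\pi_1\langle m_f,g\rangle$. The terms involving $D_{-i}(g)$ contribute $-\pi_0\pi_1\langle Gf,g\rangle$. What remains is
$$\sum_a\frac1{N_a}\sum_i\mathbb E[\Delta_{ai}f_a(Z_{ai})(A_i-\pi_1)g(X_i)]. \tag{11}$$
By Cauchy–Schwarz, its absolute value is at most $C(v_0+v_1)^{1/2}\|g\|$. Lemma S1 completes the proof. $\square$

### A.5 Proofs of the main lower bounds

*Proof of Theorem 1.* Put $\epsilon=h^{1/4}+b^{1/2}$ and $g=m_f-Gf$. Since $\|T\|_2\le C$, (8) implies $\|g\|\le C$. Apply the inequality $T^2\ge2T\zeta-\zeta^2$ with $\zeta=T^*+D(g)$. By (2), Lemma S2 and (8),
$$R_P(f)\ge\sigma^2_{\rm eff}(f)+\pi_0\pi_1\|m_f-Gf\|^2-C\epsilon. \tag{12}$$
By scaling, (12) also holds for pairs $f$ bounded by a constant depending on $\kappa$.

We next show that $Gf$ nearly depends only on $m_f$. Choose the arm $a$ that minimizes $N_av_a/(1-\pi_a)$. Put $f'=(0,\pi_1m_f)$ if $a=1$, and $f'=(-\pi_0m_f,0)$ if $a=0$. Then $f'$ is bounded by $C$, $m_{f'}=m_f$, and $Gf'=S_am_f$.

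The pair $f-f'$ has no available gain, so $R_P(f-f')\le\sigma^2_{\rm eff}(f-f')+Ch$. Comparison with (12) gives $\|Gf-S_am_f\|^2\le C\epsilon$. Substituting back,
$$R_P(f)\ge\sigma^2_{\rm eff}(f)+\pi_0\pi_1\|(I-S_a)m_f\|^2-C\epsilon^{1/2}.$$

It remains to replace $S_a$, restricted to $L^2_0(Q)$, by a balancing operator. The operator $(I-S_a)^*(I-S_a)$ is the identity plus a compact self-adjoint operator. It therefore has an orthonormal eigenbasis $(u_k)$, with eigenvalues $\alpha_k^2$, where $\alpha_k=\|(I-S_a)u_k\|$.

Define $Su_k=(1-\alpha_k)_+u_k$. Then $\|(I-S)m\|\le\|(I-S_a)m\|$ for all $m$. Since $(1-\alpha_k)_+\le\|S_au_k\|$, we also have $\|S\|_{\rm HS}\le\|S_a\|_{\rm HS}$. Lemmas S1 and S3 give the stated norm bounds.

For outcome-blind weights, $\Delta_{ai}$ is a function of the covariates and assignments. Hence $v_a$ and the restriction of $S_a$ depend only on $Q$. $\square$

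*Proof of Proposition 5.* We may assume $v_1<\infty$. Take $f=(0,\phi_k)$, rescaling if necessary, and define $S_1$ as in Lemma S3 with $\Delta_{1i}=A_i(W_i-1)$.

Identity (10) is now exact. For bounded $g$, (11) is $\pi_0$ times the bias of $\widehat P_1(\phi_kg)$, so it vanishes. By continuity it vanishes for all $g$. Letting $\lambda\downarrow0$ in (7) gives $\mathbb E\,TT^*=\sigma^2_{\rm eff}(f)$.

Thus (12) holds without remainder. Multiplying it by $\pi_1$ gives
$$x_k\ge\pi_0\big\|\mathbb E_{P_1}[\phi_k\mid X]-P_1\phi_k-S_1\phi_k\big\|^2 .$$
Hence $(\sqrt{\rho_k}-\sqrt{x_k})_+^2\le\pi_0\|S_1\phi_k\|^2$. Because the weights average one, we may take the $\phi_k$ to be centered, and so orthonormal. Summing over $k$ gives the bound $\pi_0\|S_1\|_{\rm HS}^2\le N_1v_1$. $\square$

## B Proof of attainment

In this appendix, $|\cdot|$ applied to a vector denotes its Euclidean norm.

### B.1 Linearization under the randomization distribution

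**Lemma S4.** *Fix $H$ as in Section 3, an arm $a$, and $y\in[-1,1]^n$. Over the random assignment, Algorithm 1 satisfies*
$$\mathbb E\Big\{\frac1{N_a}\sum_{i:A_i=a}W_iy_i-\bar y-\frac{y^\top(I-H)(A^a-\pi_a\mathbf 1)}{N_a}\Big\}^2\le\frac{C\|H\|_F^2}{n^2}.$$
*Its expected weight variance is at most $(1+Cn^{-1/2})(1-\pi_a)\|H\|_F^2/N_a$.*

*Proof.* Write $A,N,\pi$ for $A^a,N_a,\pi_a$. Put $r_l=\sum_jH_{lj}^2\le1$ and $r=\sum_lr_l=\|H\|_F^2$. Since
$$\operatorname{Cov}(A)=\frac{n}{n-1}\pi(1-\pi)J\preceq I,$$
we have $\mathbb Eg_l=0$, $\mathbb Eg_l^2\le Cr_l$ and $c_l^2\le Cr_l$. Define
$$F_y=\sum_ly_lA_l\{\tau(g_l)-c_l\}-\pi y^\top g .$$
The choice of $c_l$ gives $\mathbb EF_y=0$. We show that $\mathbb EF_y^2\le Cr$.

The random-swap chain on $N$-subsets of $n$ points has spectral gap $n/\{N(n-N)\}$ (Diaconis and Shahshahani, 1987). Equivalently, every function $F$ of the assignment satisfies
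$$\operatorname{Var}F\le\frac1{2n}\,\mathbb E\sum_{i:A_i=1}\ \sum_{j:A_j=0}(F^{ij}-F)^2, \tag{13}$$
where $F^{ij}$ is its value after swapping $i$ and $j$.

The swap changes $g$ by $d=(H_{\cdot j}-H_{\cdot i})/\pi$, and $|d|^2\le C(r_i+r_j)$. Let $z_l=y_l\{A_l\tau'(g_l)-\pi\}$. As $\tau''$ is bounded,
$$F_y^{ij}-F_y=z^\top d+O(|d|^2)+y_j\{\tau(g_j+d_j)-c_j\}-y_i\{\tau(g_i+d_i)-c_i\}.$$
Using $|\tau(x)|\le|x|$ and $r_l\le1$, the square of this difference is at most $C(q_i+q_j)$, where $q_l=(Hz)_l^2+g_l^2+r_l$. So (13) gives $\mathbb EF_y^2\le C(\mathbb E|Hz|^2+r)$.

Split $z_l=y_l(A_l-\pi)+y_lA_l\{\tau'(g_l)-1\}$. After multiplication by $H$, the first part has expected squared norm at most $\|H\operatorname{diag}(y)\|_F^2\le r$. The second has at most $C\mathbb E|g|^2\le Cr$, because $|\tau'(x)-1|\le C|x|$. Hence $\mathbb EF_y^2\le Cr$.

By definition,
$$\frac1N\sum_lA_l\widetilde W_ly_l=\bar y+\frac{y^\top(I-H)(A-\pi\mathbf 1)}N-\frac{F_y}N .$$
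Taking $y=\mathbf 1$ shows that the arm average of the $\widetilde W_l$ is $\bar w=1-F_{\mathbf 1}/N$. The normalized weighted mean lies in $[-1,1]$, so normalization changes the left side by at most $|F_{\mathbf 1}|/N$. This proves the first claim.

For the second, put $u=N^{-1}\sum_lA_l(\widetilde W_l-1)^2\le1$. Given $A_l=1$, the rest of the arm is a uniform $(N-1)$-subset of $n-1$ points. Since $\tau$ is 1-Lipschitz,
$$\mathbb Eu\le\frac1n\sum_l\operatorname{Var}(g_l\mid A_l=1)\le(1+C/n)\frac{(1-\pi)r}N .$$
The variance of the normalized weights is at most $u/\bar w^2\le u+Cu|\bar w-1|$. Finally,
$$\mathbb E\,u|\bar w-1|\le(\mathbb Eu)^{1/2}\|F_{\mathbf 1}\|_2/N\le Crn^{-3/2}.\qquad\square$$

### B.2 Proof of Theorem 2

Put
$$y_i=\frac{f_1(Z_{1i})-P_1f_1}{\pi_1}-\frac{f_0(Z_{0i})-P_0f_0}{\pi_0}.$$
These variables are bounded by $C$, and $\mathbb E[y_i\mid X_i]=m_f(X_i)$. Apply Lemma S4 to each arm, conditionally on the covariates and potential outcomes. It gives
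$$\mathbb E(T-T_H)^2\le C\,\mathbb E\|H\|_F^2/n, \tag{14}$$
where
$$T_H=\frac1{\sqrt n}\sum_i\{f_0(Z_{0i})+f_1(Z_{1i})-\psi(f)\}+\frac{y^\top(I-H)(A-\pi_1\mathbf 1)}{\sqrt n}.$$
The last term is conditionally centered. Hence $\mathbb ET_H=0$ and
$$\mathbb ET_H^2=\operatorname{Var}\{f_0(Z_{01})+f_1(Z_{11})\}+\pi_0\pi_1\frac{\mathbb E|(I-H)Jy|^2}{n-1}. \tag{15}$$
For $H=0$ we have $T_H=U$. Since $I-H$ is a contraction, $\mathbb ET_H^2\le\sigma^2_{\rm unadj}(f)$ under every law.

The feature version has $\|H\|_F^2\le\min(r,n)$, and the operator version has $\|H\|_F^2\le\sqrt{nt}$. The bounds on $h$ and $b$ now follow from (14).

For $g\in L^2_0(Q)$, write $g(X)$ for its vector of sample values. Then
$$\frac{\mathbb E|J\{y-g(X)\}|^2}{n-1}=\operatorname{Var}y_1-\|m_f\|^2+\|m_f-g\|^2. \tag{16}$$

*(a)* Take $g=\Pi_Lm_f$. The least-squares property of $H$ gives $|(I-H)Jy|\le|J\{y-g(X)\}|$. By (15) and (16), $\mathbb ET_H^2\le\sigma_L^2(f)$. Now apply (14).

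*(b)* Take $g=Sm_f$. Under $Q$ we have $\mathbb E\|H\|_F^2\le\mathbb E\|K\|_F^2\le t$, so Lemma S4 gives the bound on $v_a$. By Markov's inequality, $H$ is reset to zero with probability at most $\sqrt{t/n}$.

Outside that event, clipping moves no eigenvalue farther from one. Therefore
$$|(I-H)Jy|\le|J(y-KJy)|\le|J\{y-g(X)\}|+|Ky-g(X)|+|\bar y|\,|K\mathbf 1| .$$
Given $X_i$, the variable $(Ky)_i$ has mean $(1-1/n)g(X_i)$ and variance at most $Cn^{-1}\int s(X_i,x)^2\,dQ(x)$. Since $\|g\|^2\le Ct$, this gives $\mathbb E|Ky-g(X)|^2\le Ct$. The kernel integrates to zero in each argument, so likewise $\mathbb E|K\mathbf 1|^2\le t$.

By (15) and (16), $\mathbb ET_H^2\le\sigma_S^2(f)+C\sqrt{t/n}$. Applying (14) completes the proof. $\square$

## C Proofs of the corollaries and examples

*Proof of Corollary 3.* Take $S$ from Theorem 1. Let $L$ be spanned by its eigenfunctions with eigenvalue greater than $h^{1/8}$. Then $\dim L\le Cnh^{1/4}$, and
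$$\|(I-S)m\|\ge(1-h^{1/8})\|m-\Pi_Lm\|.$$
Hence $\sigma_S^2(f)\ge\sigma_L^2(f)-Ch^{1/8}$. Theorem 2(a) gives $R_P^L(f)\le\sigma_L^2(f)+Ch^{1/8}$. $\square$

*Proof of Corollary 4.* The lower bound is Theorem 1 with (1). For attainment, choose $S$ within $1/n$ of the infimum and multiply it by $(1+Cn^{-1/2})^{-1/2}$. This changes $\sigma_S^2(f)$ by $O(n^{-1/2})$, uniformly in $f$. Apply Theorem 2(b). $\square$

*Proof of Corollary 6.* Let $u_1,\dots,u_r$ be an orthonormal basis of the space $L$ in Corollary 3. Lyapunov's theorem states that an atomless finite-dimensional vector measure has convex range (Rudin, 1991, Theorem 5.5). So some $V$ satisfies $\int_Vu\,dQ=\gamma\int u\,dQ$ for each
$$u\in\{1,\ m_0,\ m_1,\ m_f^2,\ m_fu_1,\dots,m_fu_r\}.$$
Then $Q(V)=\gamma$, $P_a(\mathbb 1_Vf_a)=0$ and $m_{\mathbb 1_Vf}=\mathbb 1_Vm_f$. This function has squared norm $\gamma\|m_f\|^2$, and its projection onto $L$ is $\gamma\Pi_Lm_f$. Thus
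$$\sigma^2_{\rm unadj}(\mathbb 1_Vf)-\sigma_L^2(\mathbb 1_Vf)\le\gamma^2\pi_0\pi_1\|m_f\|^2=\gamma G_V .$$
Apply Corollary 3. $\square$

*Proof of Corollary 7.* For a safe sequence and any $\epsilon>0$, Corollary 3 eventually supplies a space of dimension at most $\epsilon n$ at every $P\in\mathcal P_n$. Its remainder vanishes uniformly. For outcome-blind weights, the same space serves every $P\in\mathcal P_n$. This proves both lower bounds.

In either case, a diagonal argument gives $r_n=o(n)$ along which the limit superior of the squared widths equals the displayed limit. For (a), apply Theorem 2(a) to a subspace within $1/n$ of the width.

For (b), reserve $o(n)$ participants at random from the two arms and compute $\widehat m_f$. Choose a space $\widehat L$ of dimension at most $r_n$ that comes within $1/n$ of the width of $\{\widehat m_f\}$. By separability, it can be chosen from a fixed countable collection. The triangle inequality gives
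$$\sup_f\|m_f-\Pi_{\widehat L}m_f\|\le d_{r_n}(\mathcal M_P)+2\sup_f\|\widehat m_f-m_f\|+1/n .$$
The left side is also bounded by $C$. Apply Theorem 2(a) to the remaining participants, conditionally on the reserved ones. Removing $o(n)$ participants changes the variances by $o(1)$, uniformly in $P$ and $f$. The resulting sequence is safe and attains the bound. $\square$

*Derivation of Table 1.* We use the averaging argument for widths found in Barron (1993). Ghorbani et al. (2021) obtain a similar staircase for kernel regression.

Let $f$ be the centered risk difference, so that $m_f$ depends only on $X_0$. For an index set $\mathcal J$, put $\chi_{\mathcal J}=\prod_{j\in\mathcal J}B_j$. If $V$ fixes the factors in a set $\mathcal I$ of fixed size $d$, then
$$m_{\mathbb 1_Vf}=2^{-d}\sum_{\mathcal J\subseteq\mathcal I}\pm\chi_{\mathcal J}m_f .$$
The summands are orthogonal. Those of degree $j$ carry a share $2^{-d}\binom dj$ of the squared norm.

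Suppose $p^\ell=o(n)$. The functions $\chi_{\mathcal J}m_f$ with $|\mathcal J|\le\ell$ span a space of dimension $o(n)$. For every $V$, it captures the share
$$2^{-d}\sum_{j\le\ell}\binom dj .$$

Now suppose also that $\ell<d$ and $n=O(p^{\ell+1})$. Choose $V$ uniformly and normalize $m_{\mathbb 1_Vf}$ to unit length. Its second-moment operator has eigenvalue $2^{-d}\binom dj/\binom pj$ on each $\chi_{\mathcal J}m_f$ of degree $j$. For $j>\ell$, this is $O(1/n)$.

On average over $V$, a space of dimension $\epsilon n$ therefore captures at most the displayed share plus $O(\epsilon)$. Corollary 7, with a single law and $d=3$, gives the middle column. The last column follows from Theorem 2(a) with the single feature $\mathbb 1_V\widehat m_f$, where $\widehat m_f$ is a consistent pilot estimate.

*The blinding example.* The $p$ possible functions $m_f$ are orthogonal and have equal norms. A space of dimension $\epsilon n$ captures an average share of at most $\epsilon n/p=O(\epsilon)$. By Corollary 7(a), safe blind weights guarantee no gain.

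If $\log p=o(n)$, choose a pilot size that is $o(n)$ and grows faster than $\log p$. By Hoeffding's inequality and a union bound, maximizing the pilot mean of $B_j(Y-1/2)$ identifies $j$ with probability tending to one, uniformly. Each $\mathcal M_P$ is a single function, so Corollary 7(b) gives the full gain.
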